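# On the number of state variables needed for stagewise independence in autoregressive multistage programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive right hand sides of a multistage linear stochastic program can be made stagewise independent by adding state variables. We ask how many are needed when the autoregression enters elsewhere. We consider linear reformulations which, like the classical one, work for every choice of the remaining data and use the initial value of the process only at the first stage. For a $d$-dimensional first order autoregression with nonsingular matrix, and a Sample Average Approximation (SAA) with $N\ge2$ realizations per stage, we find the exact minimum. It is $d$ for right hand sides and $dN$ for prices in a risk neutral objective. In particular, risk neutral SAA problems with autoregressive prices can be treated by the unmodified Stochastic Dual Dynamic Programming (SDDP) method. For prices under nested mean–CV@R, and for a row of the constraint matrix, the minimum is exponential in the number of remaining stages. For at least three stages and bounded errors with bounded densities, no exact linear reformulation exists for risk neutral prices or for matrix rows. In that setting, accuracy $\delta$ for risk neutral prices of bounded decisions takes $\Theta(\ln\delta^{-1})$ inequalities per stage.

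*Keywords:* Stochastic programming; SDDP algorithm; Autoregressive processes; Extended formulations; Risk averse optimization

## 1. Introduction

This paper is concerned with the scope of the stagewise independence assumption in multistage programs

$$
\operatorname*{Min}_{x_1,\dots,x_T}\ \mathbb E\Big[\sum_{t=1}^T c_t^{\mathsf T}x_t\Big]\quad\text{s.t.}\quad B_tx_{t-1}+A_tx_t=b_t,\quad x_t\ge0,\quad t=1,\dots,T, \tag{1.1}
$$

where $x_0=0$ and $x_t$ depends on the data observed up to time $t$. The SDDP method of Pereira and Pinto [9] uses this assumption to share cuts among all nodes of a stage. Data such as inflows, prices and returns are usually dependent, and a standard model for them is

$$
z_t=\Phi z_{t-1}+\varepsilon_t,\quad t=2,\dots,T, \tag{1.2}
$$

with $z_t\in\mathbb R^d$, $d\ge 1$, and independent errors $\varepsilon_t$.

Shapiro [11, Eq. (1.2)] observes that if $z_t$ is the right hand side, one can declare it a state variable and (1.2) a constraint (see also [6]). The program remains linear, its data become stagewise independent, and $d$ state variables are added. We ask what replaces the number $d$ when $z_t$ is a vector of prices, that is, of cost coefficients, or a row of $A_t$. We also ask whether the answer changes under the risk averse objective of [11, Section 4].

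In these cases the same substitution produces bilinear terms, and convexity of the cost-to-go functions is lost (see the survey [3]). The known remedies change the process or the algorithm. One can approximate the process by a Markov chain [7]. For prices, Downward, Dowson and Baucke [2] approximate saddle functions, and Guigues, Shapiro and Cheng [5] run a cutting plane method on the dual problem. The failure of one substitution, however, says nothing about other choices of state variables. We are not aware of an earlier exact reformulation for prices of size independent of $T$, or of earlier lower bounds for such reformulations.

We call these reformulations *lifts*. A lift replaces the dependent term without using the rest of the program, and only its first stage may depend on $z_1$. Suppose that $\Phi$ is nonsingular and consider an SAA problem with $N_t\ge2$ realizations at stage $t$. Put $M_{t,k}:=N_{t+1}\cdots N_k$. We prove that among linear lifts which are exact for an open set of initial values, the least number of state variables passed from stage $t$ to stage $t+1$ is as follows.

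| Case | Role of $z_t$ | Least number $m_t^*$ |
|---|---|---|
| (i) | right hand side | $d$ |
| (ii) | prices, risk neutral | $dN_{t+1}$ |
| (iii) | prices, nested mean–CV@R | $(d+1)M_{t,T}$ |
| (iv) | coefficients in one row of $A_t$ | $(d+1)\sum_{k=t+1}^T M_{t,k}$ |

Thus risk neutral prices can be handled with a number of states that does not depend on the horizon. The price itself is not among these states. Under risk aversion this is no longer possible. In case (iv) no linear lift improves on choosing the whole policy at the first stage and passing it on.

Section 2 defines lifts and constructs those in the table. Section 3 proves the lower bounds and also treats a fixed initial value. In Section 4 we turn to continuous distributions, where exact linear lifts fail in cases (ii) and (iv) although small exact second order cone lifts exist. Section 5 discusses the results.

We write $\xi_{[t]}:=(\xi_2,\dots,\xi_t)$ for the history of a process. A process is *adapted* if its $t$th term is a measurable function of $\xi_{[t]}$. The $i$th component of $z_t$ is $z_{ti}$, and $e_1$ is the first coordinate vector. Hyperplanes are affine, so for $d=1$ they are points.

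## 2. Stagewise independent reformulations

Let $\xi_2,\dots,\xi_T$ be independent random vectors and let $\varepsilon_t$ be a function of $\xi_t$. Apart from $z_t$, all data of stage $t$ are also functions of $\xi_t$. The initial value $z_1$ is deterministic. We assume throughout:

(A1) The matrix $\Phi$ is nonsingular.

The process $z_t$ interacts with the decisions through a vector $y_t\in\mathbb R^d$ and possibly a scalar $u_t$, both affine in $x_t$. Its contribution to the objective is one of the following functionals, in which $t$ runs over $2,\dots,T$.

(i) $F(y):=0$ if $y_t=z_t$ w.p.1 for all $t$, and $F(y):=+\infty$ otherwise.

(ii) $F(y):=\mathbb E\big[\sum_t z_t^{\mathsf T}y_t\big]$.

(iii) $F(y,u):=\mathfrak R\big[\sum_t(z_t^{\mathsf T}y_t+u_t)\big]$.

(iv) $F(y,u):=0$ if $z_t^{\mathsf T}y_t+u_t=0$ w.p.1 for all $t$, and $F(y,u):=+\infty$ otherwise.

In (iii), $u_t$ stands for the other costs of stage $t$, and $\mathfrak R:=\rho_2\circ\cdots\circ\rho_T$ with

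$$
\rho_t[Z]:=(1-\lambda_t)\mathbb E[Z|\xi_{[t-1]}]+\lambda_t\mathsf{CV@R}_{\alpha_t}[Z|\xi_{[t-1]}].
$$

Here $\lambda_t\in(0,1]$, $\alpha_t\in(0,1)$, and $\mathsf{CV@R}_\alpha[Z]:=\inf_a\{a+\alpha^{-1}\mathbb E\max(Z-a,0)\}$. In (iv), $u_t$ stands for the other terms of the equation. Entries of $B_t$ can be included by copying components of $x_{t-1}$ into $x_t$.

Put $\eta_t:=y_t$ in cases (i) and (ii), and $\eta_t:=(y_t,u_t)$ in cases (iii) and (iv). A process $\eta$ is *admissible* if it is adapted and, in cases (ii)–(iv), $y_t\in[0,1]^d$. The last condition normalizes bounded decisions.

A *linear lift* has state variables $w_t\in\mathbb R^{m_t}$, with $m_T=0$, and local variables $s_t\in\mathbb R^{r_t}$. With $\zeta_1:=(w_1,s_1)$ and $\zeta_t:=(w_{t-1},\eta_t,w_t,s_t)$, its value is

$$
G(\eta):=\inf_{w,s}\Big\{\mathbb E\Big[\sum_{t=1}^Tq_t^{\mathsf T}\zeta_t\Big]:\ H_t\zeta_t=h_t,\ s_t\ge0,\ t=1,\dots,T\Big\}. \tag{2.1}
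$$

For $t\ge2$ the data $(q_t,H_t,h_t)$ have fixed dimensions and are measurable functions of $\xi_t$ alone. The first stage data may depend on $z_1$ in any way. The infimum is over adapted $(w,s)$ which satisfy the constraints w.p.1 and whose total cost has an integrable positive part. Inequalities and free local variables are put in this form in the usual way, and we call $r_t$ the number of inequalities of stage $t$.

The lift is *exact on* $U\subset\mathbb R^d$ if $G(\eta)=F(\eta)$ for all $z_1\in U$ and all admissible $\eta$. Substituting an exact lift for $F$ gives a linear program with stagewise independent data and the same optimal value, whatever the remaining data are. The reformulation in [11] is an exact lift for case (i) with $m_t=d$ and $U=\mathbb R^d$.

### 2.1. Lifts of the SAA problem

Until the end of Section 3, $\xi_t$ takes $N_t\ge2$ distinct values $\xi_t^1,\dots,\xi_t^{N_t}$ with equal probabilities. The corresponding errors are $\varepsilon_t^j$, and $j_t$ is the index observed at stage $t$.

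Consider case (ii). The current price affects the expected future cost only through a weighted sum of expected future purchases. We let the decision maker promise this sum in advance, for each realization of the next stage. Promises are used as states in the theory of dynamic contracts [12]. Here they are conjugate to the price, which relates the construction to [2,5].

The state consists of vectors $v_t(j)\in\mathbb R^d$, $j=1,\dots,N_{t+1}$. Let $\bar v_t$ be their average, let $\bar v_T:=0$, and define

$$
g_t:=\Phi^{\mathsf T}(y_t+\bar v_t)-v_{t-1}(j_t),\quad t=2,\dots,T. \tag{2.2}
$$

**Proposition 2.1.** *Consider the lift of the SAA problem with first stage cost $z_1^{\mathsf T}\bar v_1$, and with cost $\varepsilon_t^{\mathsf T}(y_t+\bar v_t)$ and constraint $g_t=0$ at stages $t\ge2$. It is exact on $\mathbb R^d$ for case (ii), and it has $m_t=dN_{t+1}$ and $r_t=0$.*

**Proof.** For any adapted $y$ and $v$, (1.2) and (2.2) give

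$$
z_t^{\mathsf T}(y_t+\bar v_t)=z_{t-1}^{\mathsf T}v_{t-1}(j_t)+\varepsilon_t^{\mathsf T}(y_t+\bar v_t)+z_{t-1}^{\mathsf T}g_t .
$$

Since $j_t$ is independent of the past, the first term on the right has expectation $\mathbb E[z_{t-1}^{\mathsf T}\bar v_{t-1}]$. Taking expectations and summing over $t$, we obtain

$$
F(y)=z_1^{\mathsf T}\bar v_1+\mathbb E\sum_{t=2}^T\big[\varepsilon_t^{\mathsf T}(y_t+\bar v_t)+z_{t-1}^{\mathsf T}g_t\big]. \tag{2.3}
$$

For given $y$, the equations $g_t=0$ determine a unique adapted $v$ by backward recursion on the scenario tree. By (2.3) its cost is $F(y)$. $\square$

**Remark 1.** The constraint $g_t=0$ can destroy relatively complete recourse. Let $K$ bound $\|z_t\|_\infty$ on the tree, and replace the constraint by the cost $K\|g_t\|_1$. By (2.3) every adapted $v$ then costs at least $F(y)$, with equality if all $g_t$ vanish. We may also restrict $v$ to a box containing the solutions of $g=0$ for all admissible $y$. This version is exact for the given $z_1$, and it preserves feasibility and boundedness of the stage problems. The finite convergence results [10] and [11, Proposition 3.1] therefore apply to it under their usual assumptions. If right hand sides are autoregressive as well, the two lifts are used together.

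**Proposition 2.2.** *In cases (iii) and (iv) the SAA problem has linear lifts which are exact on $\mathbb R^d$ and have $m_t=m_t^*$ for all $t<T$.*

**Proof.** In case (iii), let the state contain a pair $(v_t(\omega),a_t(\omega))\in\mathbb R^{d+1}$ for each $\omega=(j_{t+1},\dots,j_T)$. Put $v_T:=0$ and $a_T:=0$. At stage $t\ge2$ impose, for all $\omega$,

$$
\begin{aligned}
v_{t-1}(j_t,\omega)&=\Phi^{\mathsf T}(y_t+v_t(\omega)),\\
a_{t-1}(j_t,\omega)&=\varepsilon_t^{\mathsf T}(y_t+v_t(\omega))+u_t+a_t(\omega).
\end{aligned}
$$

These equations have a unique adapted solution. By backward induction, the cost incurred after stage $t$ along $\omega$ is $z_t^{\mathsf T}v_t(\omega)+a_t(\omega)$. We charge $\mathfrak R[z_1^{\mathsf T}v_1(\cdot)+a_1(\cdot)]$ at the first stage and nothing later. This charge is a polyhedral convex function of $w_1$, so it can be written in the form (2.1).

In case (iv), let $w_t$ list a planned value of $\eta_k$ for every $(j_{t+1},\dots,j_k)$, $k>t$. The first stage imposes all the equations of (iv) on this plan. Stage $t$ sets $\eta_t$ equal to the entry indexed by $j_t$, and passes on the part of the plan that follows it. $\square$

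## 3. Lower bounds for the SAA problem

Given $U$, let $Z_t$ be the set of values taken by $z_t$ over all scenarios and all $z_1\in U$. For a linear lift put

$$
R_t:=\sum_{k=t+1}^T r_kM_{t,k}.
$$

This is the total number of inequalities at the descendants of one node of stage $t$.

**Theorem 3.1.** *Suppose that (A1) holds and that a linear lift of the SAA problem is exact on $U$ in one of the cases (i)–(iv). Let $1\le t<T$. If $Z_t$ is not contained in a union of $2^{R_t}$ hyperplanes, then $m_t\ge m_t^*$.*

The proof finds many values of $z_t$ for which the same inequalities are active, and then compares ranks. Counting active sets is a familiar device in the theory of extended formulations (cf. [4,14]).

**Proof.** *Step 1: a common active set.* For each $z\in Z_t$ fix an initial value in $U$ and a node $\nu(z)$ of stage $t$ at which $z_t=z$. Identify the strict descendants of $\nu(z)$ with the set $\mathcal T$ of sequences $\mu=(j_{t+1},\dots,j_k)$, $t<k\le T$, and write $k(\mu):=k$. Neither the data of the lift at $\mu$ nor the probability $p_\mu$ of this node depends on $z$. The autoregression at $\mu$ equals

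$$
z_\mu(z)=\Phi^{k(\mu)-t}z+\sigma_\mu, \tag{3.1}
$$

where $\sigma_\mu$ does not depend on $z$.

Define a convex set $D_z$ of admissible processes on the whole tree as follows.

- In case (i) it consists of the single process $y_k=z_k$.
- In case (ii) it consists of all adapted processes with $y_k\in(0,1)^d$.
- In cases (iii) and (iv) we also require $u_k=-z_k^{\mathsf T}y_k$.

For $\eta\in D_z$ the linear program (2.1) has a finite value, and hence an optimal solution. The *trace* of a solution is the state at $\nu(z)$ together with all variables at the nodes of $\mathcal T$. Its *pattern* is the set of positive components of $(s_\mu)_{\mu\in\mathcal T}$. There are at most $2^{R_t}$ patterns.

A nonempty convex set is not covered by finitely many proper affine subspaces of its affine hull. So there is a pattern $S(z)$ such that the processes in $D_z$ having an optimal solution with this pattern affinely span $D_z$. By the hypothesis on $Z_t$, there is a pattern $S$ for which

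$$
Z':=\{z\in Z_t:S(z)=S\}
$$

lies in no hyperplane.

*Step 2: a space of directions.* Let $L$ be the linear space of vectors $\Delta$, indexed like traces, which satisfy the homogeneous equations $H_\mu\Delta\zeta_\mu=0$, $\mu\in\mathcal T$, and whose $s$-components vanish outside $S$. Denote the stage $t$ state component of $\Delta$ by $\Delta w\in\mathbb R^{m_t}$. The difference of two traces with pattern $S$ belongs to $L$, even if they come from different points of $Z'$.

In case (i) it follows that, at any child $j$ of the stage $t$ node, $\Delta y_j$ ranges over $\mathbb R^d$ as $\Delta$ ranges over $L$. Indeed, the vectors $\Phi(z-z')$ with $z,z'\in Z'$ span $\mathbb R^d$.

In the other cases we claim that

$$
(\Delta\eta_\mu)_{\mu\in\mathcal T}\ \text{ takes all possible values as }\Delta\text{ ranges over }L. \tag{3.2}
$$

In case (ii) this follows from the choice of $S(z)$. In cases (iii) and (iv) that choice yields, for each $z\in Z'$, all directions satisfying $\Delta u_\mu=-z_\mu(z)^{\mathsf T}\Delta y_\mu$ for every $\mu$. By (A1) and (3.1), two distinct points of $Z'$ give distinct hyperplanes of $\mathbb R^{d+1}$ at each node. Their sum is $\mathbb R^{d+1}$, which proves (3.2).

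*Step 3: directions that leave the state unchanged.* Let $\Delta\in L$ with $\Delta w=0$. For a child $j$, let $\Delta^j$ agree with $\Delta$ on the set $\mathcal T_j$ consisting of $j$ and its descendants, and vanish elsewhere. Then $\Delta^j\in L$, because different children interact only through the stage $t$ state.

For $z\in Z'$ take $\eta\in D_z$ and an optimal solution with pattern $S$. Adding $\tau\Delta^j$ below $\nu(z)$ preserves feasibility and admissibility if $|\tau|$ is small. It changes the cost by $\tau\ell_j$, where $\ell_j$ does not depend on $z$. By exactness,

$$
F(\eta+\tau\Delta^j\eta)\le F(\eta)+\tau\ell_j\quad\text{for all small }|\tau|, \tag{3.3}
$$

where $\Delta^j\eta$ is the $\eta$-part of $\Delta^j$, extended by zero.

*Step 4: ranks.* In each case we find a linear map on $L$ of rank $m_t^*$ which vanishes whenever $\Delta w=0$. Such a map factors through $\Delta w$, and so $m_t\ge m_t^*$.

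In case (i), (3.3) forces $\Delta y_j=0$. The map $\Delta\mapsto\Delta y_j$ has rank $d$.

In case (ii), the two signs of $\tau$ in (3.3) give

$$
\sum_{\mu\in\mathcal T_j}p_\mu z_\mu(z)^{\mathsf T}\Delta y_\mu=\ell_j,\quad z\in Z'.
$$

An affine function which is constant on $Z'$ has zero gradient. Therefore

$$
\sum_{\mu\in\mathcal T_j}p_\mu\big(\Phi^{k(\mu)-t}\big)^{\mathsf T}\Delta y_\mu=0,\quad j=1,\dots,N_{t+1}.
$$

By (A1) and (3.2), the left hand sides define a map of rank $dN_{t+1}$ on $L$.

In case (iii), first note that $\mathfrak R[X]\ge\mathbb E[X]$, with equality only for constant $X$. To see this, put $X_T:=X$ and $X_{k-1}:=\rho_k[X_k]$. Then $X_{k-1}\ge\mathbb E[X_k|\xi_{[k-1]}]$, and equality at a node forces $X_k=X_{k-1}$ at its children. If $X_1=\mathbb E[X]$, equality holds at every node, so $X$ is constant.

Now let $X$ be the total cost of $\Delta^j\eta$ along a scenario. The total cost of $\eta$ is zero, so (3.3) and positive homogeneity give $\mathfrak R[X]+\mathfrak R[-X]\le0$. Hence $X$ is constant. It vanishes on scenarios passing through a sibling of $j$, so $X=0$. Consequently, for each of the $M_{t,T}$ paths $\omega$ from a child to a leaf, the affine function

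$$
z\mapsto\sum_{\mu\in\omega}\big(z_\mu(z)^{\mathsf T}\Delta y_\mu+\Delta u_\mu\big)
$$

vanishes on $Z'$. Its $d+1$ coefficients are therefore zero. For general $\Delta\in L$, (A1) and (3.2) show that all these coefficients can be prescribed through the variables at the leaves. The rank is $(d+1)M_{t,T}$.

In case (iv), (3.3) forces $z_\mu(z)^{\mathsf T}\Delta y_\mu+\Delta u_\mu=0$ for all $z\in Z'$ and $\mu\in\mathcal T$. Thus every $\Delta\eta_\mu$ vanishes. By (3.2) the map $\Delta\mapsto(\Delta\eta_\mu)_{\mu\in\mathcal T}$ has rank $(d+1)|\mathcal T|=m_t^*$. $\square$

If $U$ has nonempty interior, then so does $Z_t$, and no finite family of hyperplanes covers it. Together with Section 2 this gives the main result.

**Corollary 3.1.** *Suppose that (A1) holds and $U$ has nonempty interior. In each of the cases (i)–(iv), the least $m_t$ over linear lifts of the SAA problem that are exact on $U$ equals $m_t^*$. A single lift attains the minimum at all stages $t<T$.*

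**Remark 2.** In case (iii) one may allow the lifted program to be risk averse too, with $\mathfrak R$ in place of $\mathbb E$ in (2.1). For $U$ with nonempty interior this saves at most $N_{t+1}$ states. Given such a lift, add states $f_t\in\mathbb R^{N_{t+1}}$ and the polyhedral constraints

$$
q_t^{\mathsf T}\zeta_t+\rho_{t+1}[f_t]\le f_{t-1}(j_t),\quad t=2,\dots,T,
$$

omitting the risk term at $t=T$. Charge only $q_1^{\mathsf T}\zeta_1+\rho_2[f_1]$. By monotonicity and translation equivariance of the $\rho_t$, this is a lift of the form (2.1) with the same value. Hence $m_t\ge(d+1)M_{t,T}-N_{t+1}$.

### 3.1. Fixed initial value

Now let $U=\{z_1\}$, so that the whole lift may be tailored to the initial value, the sample and the horizon. The past errors then supply the variety of values that Theorem 3.1 requires.

**Corollary 3.2.** *Suppose that (A1) holds, that the errors of the true problem have densities, and that the SAA problem uses independent samples of size $N\ge2$ per stage. Then w.p.1 every linear lift which is exact on $\{z_1\}$ and has $m_t\le m$ and $r_t\le r$ for all $t$, where $m\ge1$, satisfies the following.*

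*(a) In case (ii), if $T>d+1+rN$, then $m\ge dN$.*

*(b) In cases (iii) and (iv), $T\le d+(2r+1)Nm$.*

**Proof.** The set $Z_t$ contains a translate of the image of $\{0,1\}^{t-1}$ under the matrix with columns $\Phi^{t-k}(\varepsilon_k^2-\varepsilon_k^1)$, $k=2,\dots,t$. This matrix has a density. Hence w.p.1 it maps any $d+1$ affinely independent vertices of the cube to affinely independent points.

The vertices mapped into one hyperplane therefore lie in an affine space of dimension at most $d-1$. Such a space contains at most $2^{d-1}$ vertices, since it projects injectively onto at most $d-1$ coordinates. At least $2^{t-d}$ hyperplanes are thus needed to cover $Z_t$, and Theorem 3.1 applies whenever $R_t<t-d$.

Taking $t=T-1$ proves (a). For (b), let $n$ be the least integer with $N^n>m$, so that $1\le n\le N^n\le Nm$. If $n\ge T$ we are done. Otherwise $t:=T-n$ satisfies $m_t<m_t^*$, and hence

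$$
T-n-d\le R_t\le r(N+\dots+N^n)\le2rNm.\qquad\square
$$

**Remark 3.** For fixed $z_1$, then, the size in cases (iii) and (iv) must grow with $T$. It need not grow exponentially. One can store the indicators of all past realizations as states. The vector $z_t$ is affine in them, and the product of an indicator with $y_{ti}\in[0,1]$ is described exactly by McCormick's inequalities [8]. Combined with Remark 2 in case (iii), this gives lifts with $m_t,r_t=O(dNT)$.

## 4. The true problem

We return to general distributions and fix $z_1$. The lift of Proposition 2.1 would now need infinitely many states. We show that no finite number suffices, through an error bound that does not involve the number of states at all.

We use the following fact. Let $\mathcal S$ be a semialgebraic subset of a product of two Euclidean spaces, and let $X$ be a random vector in the second space. Then the events $\{(a,X)\in\mathcal S\}$, indexed by $a$, are totally bounded in the distance $\Pr(A\triangle A')$. Indeed, the sections of $\mathcal S$ are Boolean combinations of a fixed number of polynomial inequalities of bounded degree. They therefore form a Vapnik–Chervonenkis class, and such classes are totally bounded [13, Section 2.6].

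**Theorem 4.1.** *Suppose that the errors are integrable, the distribution of $\xi_T$ is nonatomic, and the first component of $\Phi z_{T-1}$ has a density bounded by $\beta$. Then every linear lift for case (ii), with any finite number of states, satisfies*

$$
\sup_{y\ \mathrm{admissible}}|G(y)-F(y)|\ \ge\ \beta^{-1}2^{-r_T-8}. \tag{4.1}
$$

**Proof.** Denote the supremum by $\delta$, assume that it is finite, and put $r:=r_T$. For given values $w$, $z$, $\xi$ of $w_{T-1}$, $z_{T-1}$, $\xi_T$, and for $\theta\in[0,1]$, let

$$
\phi(\theta):=\inf_{s\ge0}\big\{q_T^{\mathsf T}(w,\theta e_1,s):H_T(w,\theta e_1,s)=h_T\big\}-\theta z_{T1},
$$

where $z_T=\Phi z+\varepsilon_T(\xi)$. This is an extended real valued convex function of $\theta$.

*Step 1: the slopes of $\phi$ are seldom small.* The feasible set of the dual of this linear program depends only on $\xi$. It is defined by $r$ inequalities, so it has at most $2^r$ nonempty faces. Choose the point of least norm in each face. Whenever the optimal value is finite, one of the chosen points is dual optimal. It follows that the slopes of $\phi$ belong to $\Sigma(\xi)-z_{T1}$, where $\Sigma(\xi)$ is a set of at most $2^r$ numbers which does not depend on $(w,z)$. If the dual is infeasible, put $\Sigma(\xi):=\emptyset$.

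Let $\gamma:=\beta^{-1}2^{-r-3}$, and let $\Gamma$ be the event that $z_{T1}$ is at distance at least $\gamma$ from $\Sigma(\xi_T)$. Conditioning on $\xi_T$ gives

$$
\Pr(\Gamma^c)\le2\gamma\beta2^r=\tfrac14 .
$$

On $\Gamma$, if $\phi(0)$ and $\phi(1)$ are both less than $+\infty$, then

$$
\phi(1/2)\le\max\{\phi(0),\phi(1)\}-\gamma/2. \tag{4.2}
$$

If the dual is infeasible, this holds because $\phi(1/2)=-\infty$. Otherwise the right derivative of $\phi$ at $1/2$ is at least $\gamma$ or at most $-\gamma$, and (4.2) follows by convexity.

*Step 2: a decision that the state cannot predict.* Put

$$
A(w,z):=\{\xi:\phi(1)\ge\phi(0)\}.
$$

By the Tarski–Seidenberg theorem, the defining condition is semialgebraic in $(w,z)$ and $(q_T,H_T,h_T,\varepsilon_T)$. Hence the sets $A(w,z)$ form a totally bounded family.

Since $\xi_T$ is nonatomic, there are independent random variables $\theta_1,\theta_2,\dots$, all functions of $\xi_T$, each equal to $0$ or $1$ with probability $1/2$. By Bessel's inequality, $\Pr(\theta_n=\mathbf 1_A(\xi_T))\to1/2$ for each measurable $A$. The convergence is uniform on a totally bounded family. We can therefore fix $\theta:=\theta_n$ such that

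$$
\Pr\big(\theta=\mathbf 1_{A(w,z)}(\xi_T)\big)\ge\tfrac38\quad\text{for all }(w,z). \tag{4.3}
$$

*Step 3: an improvement.* Let $y_T:=\theta e_1$ and $y_t:=0$ for $t<T$. For $\kappa>0$ take a feasible solution of (2.1) with expected cost at most $F(y)+\delta+\kappa$. Let $E$ be the event that $\Gamma$ occurs and $\theta=\mathbf 1_{A(w_{T-1},z_{T-1})}(\xi_T)$. Since $(w_{T-1},z_{T-1})$ is independent of $\xi_T$, (4.3) gives $\Pr(E)\ge1/8$.

On $E$ we have $\phi(\theta)=\max\{\phi(0),\phi(1)\}$, and this value is less than $+\infty$ by feasibility. Define $y'$ by replacing $\theta$ with $1/2$ on $E$. By (4.2) we can change $s_T$ on $E$ so that the solution is feasible for $y'$ and the quantity $q_T^{\mathsf T}\zeta_T-z_T^{\mathsf T}y_T$ decreases by at least $\gamma/2$. We take the $s_T$ of least norm with these properties. This choice, like the one in Step 1, is semialgebraic and hence measurable. All earlier variables stay unchanged. Thus

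$$
-\delta\le G(y')-F(y')\le\delta+\kappa-\gamma/16 .
$$

Letting $\kappa\to0$ gives $\delta\ge\gamma/32$, which is (4.1). $\square$

The proof relies on the finiteness of the set of slopes. Convexity by itself is no obstacle, as we show next. Take as states $z_t$ and the symmetric matrix $W_t:=z_tz_t^{\mathsf T}$, which makes $d(d+3)/2$ variables. They are determined by their initial values, by (1.2), and by

$$
W_t=\Phi W_{t-1}\Phi^{\mathsf T}+\Phi z_{t-1}\varepsilon_t^{\mathsf T}+\varepsilon_tz_{t-1}^{\mathsf T}\Phi^{\mathsf T}+\varepsilon_t\varepsilon_t^{\mathsf T}. \tag{4.4}
$$

These equations are linear and have stagewise independent coefficients. Every reachable state is now an extreme point of the convex hull of the reachable states, a property exploited for binary states in [15]. For each $t$ and $i$ add local variables $\pi_{ti}$, $a_{ti}$, $a'_{ti}$ and the constraints

$$
\begin{gathered}
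a_{ti}+a'_{ti}=(W_t)_{ii},\qquad a_{ti},\,a'_{ti}\ge0,\\
\pi_{ti}^2\le a_{ti}y_{ti},\qquad (z_{ti}-\pi_{ti})^2\le a'_{ti}(1-y_{ti}).
\end{gathered} \tag{4.5}
$$

The last two are second order cone constraints.

We also use a theorem of Ben-Tal and Nemirovski [1]. For $\kappa\in(0,1/2]$ there is a linear system with $O(\ln\kappa^{-1})$ variables and inequalities whose projection contains the cone $\{x\in\mathbb R^3:(x_1^2+x_2^2)^{1/2}\le x_3\}$ and is contained in $\{x\in\mathbb R^3:(x_1^2+x_2^2)^{1/2}\le(1+\kappa)x_3\}$.

**Proposition 4.1.** *Let $y_t\in[0,1]^d$ for all $t$.*

*(a) For any distribution of the errors, the system (1.2), (4.4), (4.5) is feasible, and every solution has $\pi_{ti}=z_{ti}y_{ti}$.*

*(b) Suppose that $\|z_t\|_\infty\le K$ for all $t$, and let $\delta\in(0,1/2]$. The cone constraints can be replaced by a linear system with $O\big(d\ln((1+K^2)/\delta)\big)$ variables and inequalities per stage, so that $\pi_{ti}=z_{ti}y_{ti}$ remains feasible and every solution has $|\pi_{ti}-z_{ti}y_{ti}|\le\delta$.*

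**Proof.** We drop the indices. The values $\pi=zy$, $a=z^2y$ and $a'=z^2(1-y)$ satisfy (4.5). Conversely, suppose that $a+a'=z^2$ and

$$
\pi^2\le ay+\delta^2,\qquad(z-\pi)^2\le a'(1-y)+\delta^2. \tag{4.6}
$$

Multiplying these inequalities by $1-y$ and $y$, respectively, and adding them gives

$$
(\pi-zy)^2=(1-y)\pi^2+y(z-\pi)^2-y(1-y)z^2\le\delta^2 .
$$

With $\delta=0$ this proves (a).

For (b), write $\pi^2\le ay$ as $(4\pi^2+(a-y)^2)^{1/2}\le a+y$, and apply [1] with $\kappa:=\delta^2/(1+K^2)^2$. Since $0\le a+y\le1+K^2$, the relaxed constraint implies $\pi^2\le ay+\kappa(a+y)^2\le ay+\delta^2$. The second constraint is treated in the same way, and (4.6) follows. $\square$

Replacing $z_t^{\mathsf T}y_t$ by $\sum_i\pi_{ti}$ thus gives an exact convex stagewise independent reformulation in cases (ii)–(iv). In case (iii) the reformulated problem keeps the objective $\mathfrak R$.

**Corollary 4.1.** *Suppose that (A1) holds, $T\ge3$, and the errors are bounded and have bounded densities. Then no exact linear lift exists in case (ii) or (iv), even for a single initial value. In case (ii), the least value of $\max_t r_t$ over linear lifts with $\sup_y|G(y)-F(y)|\le\delta$ is $\Theta(\ln\delta^{-1})$ as $\delta\to0$, for a fixed process and horizon.*

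**Proof.** The first component of $\Phi\varepsilon_{T-1}$ has a bounded density. By independence, so does the first component of $\Phi z_{T-1}$. Theorem 4.1 therefore gives the lower bound and rules out exactness in case (ii). The upper bound follows from Proposition 4.1(b) with accuracy $\delta/(dT)$.

Suppose that there is an exact lift for case (iv), and let $K$ bound $\|z_t\|_\infty$. Make $u_t$ a local variable with $|u_t|\le dK$ and add the cost $-u_t$. This is an exact lift for case (ii), a contradiction. $\square$

## 5. Discussion

A backward step of the SDDP algorithm applied to the lift of Remark 1 still solves $1+N_2+\dots+N_T$ linear programs. Those of stage $t<T$ have $O(dN_{t+1})$ additional variables. The subproblem of realization $j$ reads only $v_{t-1}(j)$ from the added state. If cuts are stored separately for each realization, each of them involves just $d$ of the added coordinates. The promises are indexed by the sample, so the resulting policy is defined on the SAA tree only.

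For stagewise independent data, Shapiro [11] shows that nested mean–CV@R adds little to the work of a backward step. Corollary 3.1 and Remark 2 show that, with autoregressive prices, the exact reduction to such data is very different in the two settings. In the risk neutral case only a conditional expectation of future purchases has to be promised. Under risk aversion a promise is needed for every future scenario.

The reformulations of Section 4 are small, but their states lie on the boundary of the domains of the cost-to-go functions. Subgradients need not exist there in the conic version, and cuts may be steep in the linear one. Our results concern the size of reformulations, and we make no claim about the number of SDDP iterations.

Finally, the lower bounds apply to lifts that work for every choice of the remaining data. A particular program may have a smaller reformulation that uses its special structure. For a fixed initial value and fixed $d$ and $N$, Corollary 3.2 and Remark 3 place the least size $m+r$ in cases (iii) and (iv) between the orders $\sqrt T$ and $T$. We have not determined the exact order.
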